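# Private Learning of Optimal Auctions with Many Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many samples are needed to learn a revenue-optimal auction under differential privacy. There are $k$ independent bidders, and the unit of privacy is a whole profile of $k$ bids. For one item and values in $[0,1]$, an additive error $\alpha$ requires $\tilde\Theta(k/\alpha^2+k/(\alpha\epsilon))$ samples. By comparison, estimating each bidder's quantiles separately gives a privacy term $k^2/(\alpha\epsilon)$. We also obtain tight rates for values in $[1,H]$, for regular distributions and for distributions with a monotone hazard rate. All four rates are attained in polynomial time under pure privacy, and the three multiplicative ones hold under any matroid constraint. For additive error under a matroid of rank $r$, the rate under approximate privacy is $\tilde\Theta(kr/\alpha^2+k\sqrt r/(\alpha\epsilon))$. The learner is a descending price clock that stops measuring a bidder once competition makes that bidder's lower values irrelevant.

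## 1. Introduction

A seller who tunes an auction on past bids discloses information about them through the prices and rules of the new auction. This exposes the bidders and gives them a reason to distort their bids. Differential privacy (Dwork et al., 2006) limits both effects, which has made it a standard tool in mechanism design since McSherry and Talwar (2007).

Consider $k$ bidders whose values follow a product distribution $D=D_1\times\dots\times D_k$. Myerson (1981) described the auction with the largest expected revenue $\mathrm{OPT}(D)$. It depends on the survival functions
$$q_i(p):=\mathbb P(v_i\ge p).$$
A learner receives $n$ independent profiles from $D$, viewed as the rows of an $n\times k$ table. It must output a truthful auction with revenue close to $\mathrm{OPT}(D)$. We require privacy with respect to the replacement of a row, so that one past auction is protected in its entirety.

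The number of rows needed without privacy is known up to logarithms. This article determines it under privacy. The difficulty is that each row contributes to the estimation of all $k$ distributions.

### 1.1. Related work

Cole and Roughgarden (2014) formulated the sample complexity question for non-identical bidders. Devanur, Huang and Psomas (2016) proved that Myerson's auction does not lose revenue when the true values dominate those it was designed for. Guo, Huang and Zhang (2019) combined this property with a pessimistic empirical distribution. They settled the non-private rates for four standard families, as well as the additive rate for matroids.

Huang, Liu and Wang (2018) and Abernethy et al. (2019) used private learners to control non-myopic bidders. The closest work to ours is that of Yang, Xiao, Kumar and Morgenstern (2025). They gave efficient, purely private learners for a single item, by estimating many quantiles of each $D_i$ and composing the $k$ privacy costs.

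For one distribution, many quantiles cost only polylogarithmically more than one, both in rank error (Kaplan, Schnapp and Stemmer, 2022) and in statistical error (Lalanne, Garivier and Gribonval, 2023). Composition across bidders is far more expensive. A budget $\epsilon/k$ gives an error of order $k/(n\epsilon)$ on each survival function, and these errors add up in the revenue bound. Even with the sharp non-private analysis, this route gives a privacy term $k^2/(\alpha\epsilon)$, or $k^{3/2}/(\alpha\epsilon)$ under approximate privacy. To our knowledge, matching upper and lower bounds for many bidders were not known for any of the four families.

Our learner uses dyadic counts (Dwork et al., 2010) and a separate privacy budget for each row (Feldman and Zrnic, 2021). Kamath et al. (2019) exploited the sparsity of rows to learn Boolean product distributions. Here the rows are dense, and the learner has to discover which parts of them can be ignored. Private price clocks appear in Hsu et al. (2014) for a different task, that of computing allocations.

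### 1.2. Contributions

We prove that the following sample complexities are tight up to logarithmic factors.

| Values | Constraint | Revenue | Sample complexity | Privacy of the learner |
|---|---|---|---|---|
| in $[0,1]$ | one item | $\mathrm{OPT}-\alpha$ | $\frac{k}{\alpha^2}+\frac{k}{\alpha\epsilon}$ | pure |
| in $[1,H]$ | matroid | $(1-\alpha)\mathrm{OPT}$ | $\frac{kH}{\alpha^2}+\frac{kH}{\alpha\epsilon}$ | pure |
| regular | matroid | $(1-\alpha)\mathrm{OPT}$ | $\frac{k}{\alpha^3}+\frac{k}{\alpha^2\epsilon}$ | pure |
| monotone hazard rate | matroid | $(1-\alpha)\mathrm{OPT}$ | $\frac{k}{\alpha^2}+\frac{k}{\alpha\epsilon}$ | pure |
| in $[0,1]$ | matroid of rank $r$ | $\mathrm{OPT}-\alpha$ | $\frac{kr}{\alpha^2}+\frac{k\sqrt r}{\alpha\epsilon}$ | approximate |

For the two unbounded families, pure privacy requires a known range $1\le\mathrm{OPT}\le\Lambda$. This adds $\Theta(\epsilon^{-1}\ln\ln\Lambda)$ samples.

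All the upper bounds rest on Theorem 3.4. The first four lower bounds (Theorem 4.2) already hold for one item, under approximate privacy, and when only a single bid is protected. In these cases, protecting $k$ bids at once costs at most logarithmic factors more than protecting one. The last lower bound (Theorem 4.3) shows that the additive privacy cost must grow with the number of winners.

## 2. Background

Results taken from the literature are stated as Facts. The letters $c$ and $C$ denote positive absolute constants. The notation $\tilde O$ hides polylogarithmic factors in $k,H,1/\alpha,1/\beta$ and $1/\epsilon$, where $\beta$ is a failure probability.

### 2.1. Differential privacy

Two tables are neighbors if they differ in one row. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\mathbb P(\mathcal A(S)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$$
for all neighbors $S,S'$ and all events $E$. The case $\delta=0$ is called pure privacy, or $\epsilon$-DP. Throughout, $0<\epsilon\le1$.

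Suppose that the Rényi divergence of each order $a>1$ between neighboring outputs is at most $a\rho$. Then $\mathcal A$ is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP (Bun and Steinke, 2016).

Given $N$ scores of sensitivity one, the exponential mechanism (McSherry and Talwar, 2007) is $\epsilon$-DP. With probability at least $1-\beta$, it selects a score within $2\ln(N/\beta)/\epsilon$ of the smallest.

### 2.2. Optimal auctions

The winners must form an independent set of a known matroid on $[k]$, with rank function $\mathrm{rk}$ and rank $r$. Bidders who can never win are removed, so there are no loops. A single item is the case $r=1$. We write $\mathrm{rk}(A\mid F):=\mathrm{rk}(A\cup F)-\mathrm{rk}(F)$, $x(A):=\sum_{i\in A}x_i$, and
$$g(w):=\max_{I\text{ independent}}w(I)=\int_0^\infty \mathrm{rk}\{i:w_i\ge y\}\,dy .$$

An auction specifies winning probabilities $z_i(v)$ and expected payments $\mathrm{pay}_i(v)$. It is truthful if bidding one's value is a dominant strategy and a zero bid pays nothing. The quantity $\mathrm{OPT}(D)$ is the supremum of the expected revenue $\mathrm{Rev}(M,D)$ over truthful auctions $M$.

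The *profit function* of bidder $i$ is
$$R_i(t):=\sup_{p\ge t}\,(p-t)\,q_i(p),\qquad t\ge0 .$$
It is the best profit from selling to this bidder alone when service costs $t$. It is nonincreasing and $1$-Lipschitz.

**Fact 2.1** (Myerson, 1981; Monteiro and Svaiter, 2010, for general distributions). *Let $D$ have bounded support. There are integrable ironed virtual values $\varphi_i=\varphi_i(v_i)\le v_i$ such that*
$$\mathbb E(\varphi_i-t)_+=R_i(t)\quad(t\ge0),\qquad \mathrm{OPT}(D)=\mathbb E\,g(\varphi).$$
*In any truthful auction, for fixed $v_{-i}$, the allocation and payment of bidder $i$ are those of a random posted price $P_i\in[0,\infty]$, with ties broken either way. Moreover, $\mathbb E[\mathrm{pay}_i\mid v_{-i}]\le\mathbb E[\varphi_iz_i\mid v_{-i}]$.*

Write $\hat D\preceq D$ if $\hat q_i\le q_i$ for every $i$. For a finitely supported product distribution $\hat D$, let $M_{\hat D}$ be its Myerson auction, with fixed tie-breaking and with bids rounded down to the support.

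**Fact 2.2** (Strong revenue monotonicity; Devanur, Huang and Psomas, 2016). *Under a matroid constraint, $\hat D\preceq D$ implies $\mathrm{Rev}(M_{\hat D},D)\ge\mathrm{OPT}(\hat D)$.*

A distribution is *regular* if $x\mapsto x\sup\{p:q(p)\ge x\}$ is concave on $(0,1]$. It has a *monotone hazard rate* (MHR) if $\ln q$ is concave on $[0,\infty)$, or if it is supported on the positive integers and $\ln q$ is concave on the integers. As in Guo, Huang and Zhang (2019), this family therefore includes discrete distributions.

## 3. Statistical utility of a private descending clock

By Fact 2.2, it suffices to release a distribution $\hat D\preceq D$ whose optimal revenue is large.

### 3.1. How to use Facts 2.1 and 2.2

The first issue is to choose the sense in which $\hat D$ should approximate $D$. The next lemma shows that approximating the profit functions is enough.

**Lemma 3.1** (Stability of the revenue). *Let $Z$ and $Z'$ each have $k$ independent, bounded, nonnegative coordinates. Put $R_i(t)=\mathbb E(Z_i-t)_+$ and $R'_i(t)=\mathbb E(Z'_i-t)_+$.*

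1. *There are random variables $T_i\ge0$ such that*
$$\mathbb Eg(Z)-\mathbb Eg(Z')=\sum_i\mathbb E\big[R_i(T_i)-R_i'(T_i)\big].$$
*They satisfy $\mathbb ET_i\le u+\sum_j\max(R_j(u),R'_j(u))$ for every $u\ge0$.*
2. *Let $\gamma\in[0,1]$ and $\eta\ge0$. If $R_i'\ge(1-\gamma)R_i-\eta$ on $[0,\infty)$ for every $i$, then $\mathbb Eg(Z')\ge(1-\gamma)\mathbb Eg(Z)-k\eta$.*

See Appendix A for the proof.

To know $R_i$ within $\eta$ on $[\tau_i,1]$, we only need $q_i(p)$ within $\eta/(p-\tau_i)$. A bid $v_i$ can therefore be measured with weight $(v_i-\tau_i)_+$, and the privacy cost of a row is roughly the sum of these weights.

The second issue is to choose the floors $\tau_i$. They must be high enough for this sum to be small, and low enough for virtual values below them to be irrelevant. The two parts of the next lemma serve these two purposes.

**Lemma 3.2** (Random sets in a matroid). *Let $X$ contain each $i$ independently with probability $x_i$.*

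1. *If $x(K)\le\mathrm{rk}(K)$ for all $K\subseteq[k]$, then $\sum_ip_ix_i\le2\,\mathbb Eg\big((p_i\mathbf 1_{i\in X})_i\big)$ for all $p\in[0,\infty)^k$.*
2. *Let $A$ and $F$ be disjoint. If $x(A\setminus K)\ge L\,\mathrm{rk}(A\mid F\cup K)$ for all $K\subseteq A$, then*
$$\mathbb E\,\mathrm{rk}\big(A\mid F\cup(X\cap A)\big)\le e^{-L}\,\mathrm{rk}(A\mid F).$$

The first part is a weak form of the correlation gap (Yan, 2011). The second expresses that a logarithmic oversupply nearly spans a matroid, a principle also used by Dughmi, Kalayci and Patel (2023). Appendix B proves both.

### 3.2. The algorithm

The algorithm Clock takes $n\ge2$ rows with values in $[0,1]$, parameters $\gamma,\beta\in(0,1)$, and a guess $V\ge1$ for an upper bound on $\mathrm{OPT}$. Set
$$J=\lceil\log_2n\rceil,\quad\Delta=2^{-J},\quad\lambda=\ln\frac{24kn^2}\beta,\quad L=\ln\frac4\gamma,\quad W=4J(7LVJ+\lambda).$$
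There are two versions.

- The *pure* version uses Laplace noise of scale $2W/\epsilon$. We put $\nu=2W\lambda/\epsilon$.
- The *Gaussian* version uses noise of standard deviation $\sigma=4\sqrt{W\ln(e/\delta)}/\epsilon$. We put $\nu=\sigma\sqrt{2\lambda}$.

In both versions,
$$\eta:=\frac{3\lambda}{\gamma n}+\frac{2J\nu}n .$$

Round all bids down to the grid $\mathbb G=\{0,\Delta,\dots,1-\Delta\}$. A *cell* is an interval $[b2^l\Delta,(b+1)2^l\Delta)\subset(0,1)$, with integers $b\ge1$ and $0\le l<J$. A bid belongs to at most $J$ cells. For each positive $p\in\mathbb G$, fix a partition of $[p,1)$ into at most $J$ cells.

Initially all bidders are *active* and the frozen set $F$ is empty. At each tick $t=1-\Delta,1-2\Delta,\dots,0$, perform three steps.

**Measure.** A pair $(i,I)$ is *due* if bidder $i$ is active, $I$ is a cell, and the weight $w=\min I-t$ belongs to $\{\Delta,2\Delta,4\Delta,\dots\}$. Each due pair charges $w$ to every row $j$ with $v_{ji}\in I$. A row is *live* if its total charge, including the current tick, is at most $W$. For each due pair, release
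$$w\cdot\#\{\text{live rows }j:v_{ji}\in I\}+\text{fresh noise}.$$

**Estimate.** Let $i$ be active and let $p>t$ be a grid point. For each cell in the partition of $[p,1)$, divide its latest release for $i$ by $nw$, where $w$ is the weight of that release. Call the sum $f_i(p)$. Set $\hat q_i(0)=1$. For positive $p\in\mathbb G$, let $\hat q_i(p)$ be the projection onto $[0,1]$ of
$$\max_{p'\in\mathbb G,\ p'\ge p,\ p'>t}\Big(1-\frac\gamma4\Big)\Big(f_i(p')-\frac\eta{p'-t}\Big),$$
where an empty maximum is $0$. This defines a distribution on $\mathbb G$, with profit function $\hat R_i$.

**Freeze.** For each active $i$, choose a grid price $p_i\ge t$ maximizing $(p_i-t)\hat q_i(p_i)$, and define the demand $x_i=\hat q_i(p_i)$. Choose a possibly empty set $A$ of active bidders maximizing
$$x(A)-L\,\mathrm{rk}(A\mid F).$$
Move $A$ to $F$. Its bidders are no longer active, and their estimates are final.

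The output $\hat D$ is the product of the final estimates. Freezing is a submodular minimization (Grötschel, Lovász and Schrijver, 1981), so Clock runs in polynomial time given a rank oracle.

**Lemma 3.3** (Privacy of Clock). *The sequence of releases is $\epsilon$-DP in the pure version and $(\epsilon,\delta)$-DP in the Gaussian version. In both versions, its laws $P,P'$ on neighboring tables satisfy $P(E)\le\sqrt{eP'(E)}$ for every event $E$.*

See Appendix C for the proof.

### 3.3. Statistical utility for bounded values

**Theorem 3.4** (Statistical utility of Clock). *Let $D$ be any product distribution on $[0,1]^k$. With probability at least $1-\beta$, we have $\hat D\preceq D$ and, provided $\mathrm{OPT}(D)\le V$,*
$$\mathrm{OPT}(\hat D)\ge(1-\gamma)\,\mathrm{OPT}(D)-3k\eta .$$
*With $\ell=\ln(ekn/(\beta\gamma))$, the error term satisfies*
$$\eta\le C\Big(\frac{\ell}{\gamma n}+\frac{V\ell^5}{n\epsilon}\Big)\ \text{ (pure)},\qquad \eta\le C\Big(\frac{\ell}{\gamma n}+\frac{\ell^3\sqrt{V\ln(e/\delta)}}{n\epsilon}\Big)\ \text{ (Gaussian)}.$$

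*Sketch of proof.* Let $\tau_i$ be the last tick at which $i$ is active. One tick earlier, the demands fit within $L$ copies of the matroid. Lemma 3.2(1) then gives $\sum_iR_i(\tau_i)=O(LV)$, so no row exhausts its budget and the estimates stay accurate. At the freezing tick, demand is at least $L$ times the supply. By Lemma 3.2(2), virtual values below the floors then contribute almost nothing. Lemma 3.1 concludes. Appendix D gives the complete argument.

**Statistical complexity.** The terms $\gamma\,\mathrm{OPT}+k\ell/(\gamma n)$ come from sampling. Balancing them gives the non-private rates.

**Privacy overhead.** Up to logarithms, privacy costs $kV/(n\epsilon)$ in the pure version. The factor $k$ from composition has been replaced by the revenue bound $V$, which is $1$ for a single item.

Taking $V=r$ and $\gamma=\alpha/(2r)$, and applying Fact 2.2, gives the additive guarantees.

**Corollary 3.5** (Additive error). *For values in $[0,1]$ and $0<\alpha\le r$, the auction $M_{\hat D}$ has revenue at least $\mathrm{OPT}(D)-\alpha$ with probability at least $1-\beta$, using*
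$$n=\tilde O\Big(\frac{kr}{\alpha^2}+\frac{kr}{\alpha\epsilon}\Big)\ \text{ under $\epsilon$-DP},\qquad n=\tilde O\Big(\frac{kr}{\alpha^2}+\frac{k\sqrt{r\ln(e/\delta)}}{\alpha\epsilon}\Big)\ \text{ under $(\epsilon,\delta)$-DP}.$$
*The second bound also hides powers of $\ln\ln(e^2/\delta)$.*

### 3.4. Multiplicative guarantees

Unbounded values must first be truncated. A single quantile of the highest bid determines where. Write $D\wedge B$ for the law of $(\min(v_i,B))_i$.

**Lemma 3.6** (Truncation). *Let $\alpha\in(0,1)$, and let $u>0$ satisfy $\mathbb P(\max_iv_i>u)\le1/2$. Put $B=128u/\alpha$ if all the $D_i$ are regular, or $B=4u\log_2(128/\alpha)$ if they are all MHR. Then*
$$\mathrm{OPT}(D)\le(r+2)u,\qquad\mathrm{OPT}(D\wedge B)\ge\mathrm{OPT}(D)-\frac{\alpha u}{16}.$$

See Appendix E for the proof.

**Theorem 3.7** (Multiplicative error). *Let $\alpha\in(0,1)$. Put $\kappa=H$ for values in $[1,H]$, $\kappa=1/\alpha$ for regular distributions, and $\kappa=1$ for MHR distributions. In the last two cases, assume $1\le\mathrm{OPT}(D)\le\Lambda$ for a known $\Lambda\ge3$. For every matroid, a polynomial-time $\epsilon$-DP learner achieves revenue at least $(1-\alpha)\mathrm{OPT}(D)$ with probability at least $1-\beta$ from*
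$$n=\tilde O\Big(\frac{k\kappa}{\alpha^2}+\frac{k\kappa}{\alpha\epsilon}\Big)$$
*rows, plus $O(\epsilon^{-1}\ln\ln\Lambda)$ rows in the last two cases.*

See Appendix F for the proof. These bounds do not depend on the rank. Apart from the range term, privacy costs only logarithmic factors whenever $\epsilon\ge\alpha$.

## 4. Lower bounds

In this section, a learner must meet its revenue target with probability at least $2/3$ on every distribution in the family. It may output any truthful auction.

### 4.1. From auctions to prices

**Lemma 4.1** (Revenue lost on each bidder). *Partition the bidders into blocks, with at most one winner per block, and let $D$ have bounded support. Suppose that $t=0$, or that each block contains a bidder of constant value $t$. Let $E_i$ be the event that all other bidders in the block of $i$ have value at most $t$. Then every truthful auction $M$ satisfies*
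$$\mathrm{OPT}(D)-\mathrm{Rev}(M,D)\ge\sum_i\mathbb E\big[\mathbf 1_{E_i}\,\mathrm{loss}_i(P_i)\big],$$
*where $\mathrm{loss}_i(p)=R_i(t)-(p-t)_+q_i(p)\ge0$ and $\mathrm{loss}_i(\infty)=R_i(t)$.*

See Appendix G for the proof.

### 4.2. A single item

**Theorem 4.2** (Lower bounds for one item). *Let $k\ge2$, $H\ge2$, $\delta\le\epsilon$ and $\alpha\le c$, with $\alpha\le c/\ln k$ in the MHR case. Consider a learner that is $(\epsilon,\delta)$-DP with respect to changes of a single bid. Put $\kappa=1$ for additive error on $[0,1]$, and define $\kappa$ as in Theorem 3.7 otherwise. Then*
$$n\ge c\Big(\frac{k\kappa}{\alpha^2}+\frac{k\kappa}{\alpha\epsilon}\Big),$$
*with $\alpha$ replaced by $\alpha\ln k$ in the MHR case. The hard regular and MHR instances satisfy $1\le\mathrm{OPT}\le2$ and $1\le\mathrm{OPT}\le C\ln k$, respectively.*

*Moreover, an $\epsilon$-DP learner for regular or MHR distributions with $1\le\mathrm{OPT}\le\Lambda$ needs $n\ge\epsilon^{-1}\ln(\tfrac13\log_4\Lambda)$.*

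The proof is in Appendix H. It applies a private Assouad argument (Acharya, Sun and Zhang, 2021) to variants of the instances of Huang, Mansour and Roughgarden (2015) and Guo, Huang and Zhang (2019). The terms without $\epsilon$ are due to the latter.

### 4.3. Many winners

**Theorem 4.3** (Lower bound for rank $r$). *For every $1\le r\le k$, there is a partition matroid of rank $r$ with the following property. If $\alpha\le r/768$ and $\delta\le\epsilon/\sqrt r$, every $(\epsilon,\delta)$-DP learner with additive error $\alpha$ for values in $[0,1]$ needs*
$$n\ge c\Big(\frac{kr}{\alpha^2}+\frac{k\sqrt r}{\alpha\epsilon}\Big).$$

This matches Corollary 3.5 up to logarithmic factors, including $\sqrt{\ln(e/\delta)}$. The proof, in Appendix I, uses fingerprinting (Bun, Ullman and Vadhan, 2014) in its score form (Cai, Wang and Zhang, 2023).

## 5. Conclusion

Competition keeps the relevant part of a bid profile small, and a descending clock finds that part privately. This gives the private sample complexity of optimal auctions, up to logarithms, for the four standard families.

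We have not optimized the logarithmic factors, and one polynomial gap remains. For additive error, large rank and pure privacy, our bounds match when $\epsilon\ge\alpha$, but differ by up to a factor $\sqrt r$ otherwise. Constraints beyond matroids also call for another argument, since Fact 2.2 can fail for them (Chen et al., 2022).

## A. Proof of Lemma 3.1

For $w\ge0$, separating the independent sets according to whether they contain $i$ gives
$$g(w)=g(w_{-i},0)+(w_i-T_i)_+,\qquad T_i:=g(w_{-i},0)-\max_{I\ni i\text{ independent}}w(I\setminus\{i\}).$$
Since $i$ is not a loop, it can be added to any independent set after removing at most one element. Hence $0\le T_i\le\max_{j\ne i}w_j$, where an empty maximum is $0$.

Take $Z$ and $Z'$ independent, and replace $Z_i$ by $Z'_i$ one coordinate at a time. At step $i$, the variable $T_i$ depends only on the other coordinates. The expectation therefore decreases by $\mathbb E[R_i(T_i)-R'_i(T_i)]$. The bound on $\mathbb ET_i$ follows from $\max_jw_j\le u+\sum_j(w_j-u)_+$. This proves (1).

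For (2), let $\tilde Z$ be obtained from $Z$ by setting each coordinate to zero independently with probability $\gamma$. Then $\mathbb E(\tilde Z_i-t)_+=(1-\gamma)R_i(t)$ for $t\ge0$. Evaluating $\tilde Z$ on the optimal set for $Z$ gives $\mathbb Eg(\tilde Z)\ge(1-\gamma)\mathbb Eg(Z)$. Apply (1) to $\tilde Z$ and $Z'$. ∎

## B. Proof of Lemma 3.2

(1) Fix $K\subseteq[k]$ and let $Y=X\cap K$. The elements of $K$ spanned by $Y$ have $x$-mass at most $\mathrm{rk}(Y)$.

An element $i$ that is not spanned by $Y$ is not spanned by $Y\setminus\{i\}$, and the latter event is independent of $\{i\in X\}$. The expected $x$-mass of the unspanned elements of $K$ is thus at most
$$\mathbb E\,\#\{i\in Y:\ i\text{ is not spanned by }Y\setminus\{i\}\}\le\mathbb E\,\mathrm{rk}(Y),$$
because these elements belong to every basis of $Y$. So $x(K)\le2\,\mathbb E\,\mathrm{rk}(X\cap K)$. Take $K=\{i:p_i\ge y\}$ and integrate over $y>0$.

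(2) Let each $i\in A$ arrive at an independent exponential time of rate $x_i$. Let $X_s$ be the set of arrivals by time $s$, and put $Y_s=\mathrm{rk}(A\mid F\cup X_s)$.

Let $K$ be the set of elements of $A$ spanned by $F\cup X_s$. Then $Y_s$ decreases by one at rate
$$x(A\setminus K)\ge L\,\mathrm{rk}(A\mid F\cup K)=LY_s .$$
Hence $\frac d{ds}\mathbb EY_s\le-L\,\mathbb EY_s$, and $\mathbb EY_1\le e^{-L}Y_0$. Since $1-e^{-x_i}\le x_i$, there is a coupling with $X_1\subseteq X\cap A$. Enlarging $X_1$ can only decrease the conditional rank. ∎

## C. Proof of Lemma 3.3

Fix a sequence of releases $y=(y_s)$. The due pairs at each tick are determined by earlier releases. Whether a row is live depends only on that row and on earlier releases. The density of $y$ is therefore
$$\prod_s\phi\Big(y_s-\sum_jc_s(v_j;y_{<s})\Big),$$
where $\phi$ is the noise density. The contributions of each row $v_j$ satisfy $0\le c_s\le1$ and $\sum_sc_s\le W$.

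Replacing a row shifts the centers by amounts $d_s$ with $\sum_sd_s^2\le\sum_s|d_s|\le2W$, for every $y$. With Laplace noise, the density ratio is thus at most $e^\epsilon$.

With Gaussian noise, complete the square in each factor. For $a>1$, the function $P^aP'^{1-a}$ equals the density of an adaptively centered Gaussian sequence times
$$\exp\Big(\frac{a(a-1)}{2\sigma^2}\sum_sd_s^2\Big).$$
The Rényi divergence of order $a$ is therefore at most $a\rho$, where $\rho=W/\sigma^2=\epsilon^2/(16\ln(e/\delta))$. This gives $(\epsilon,\delta)$-DP.

In both cases $\int P^2/P'\le e$. The last claim follows from the Cauchy–Schwarz inequality. ∎

## D. Proof of Theorem 3.4

The bounds on $\eta$ follow from $J,L,\lambda=O(\ell)$.

Rounding decreases each profit function by an amount between $0$ and $\Delta\le\eta$. By Lemma 3.1, it decreases $\mathrm{OPT}$ by an amount between $0$ and $k\eta$. We may thus assume that $D$ is supported on $\mathbb G^k$ and prove the bound with $2k\eta$ in place of $3k\eta$.

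At the start of tick $t$, define the floor $\tau_i^t$ to be $t$ if $i$ is active, and its freezing tick otherwise. Call $\tau\in\mathbb G^k$ *light* if $\sum_iR_i(\tau_i)\le7LV$.

**Step 1: three likely events.**

*Sampling.* Let $\bar q_i$ be the empirical survival function over all rows. By Bernstein's inequality and a union bound, with probability at least $1-\beta/3$, all $i$ and $p\in\mathbb G$ satisfy
$$|\bar q_i(p)-q_i(p)|\le\sqrt{\frac{2q_i(p)\lambda}n}+\frac{2\lambda}{3n}\le\frac\gamma4q_i(p)+\frac{3\lambda}{\gamma n}.$$

*Noise.* There are at most $4n$ cells, and each is measured at most $J\le n$ times per bidder. So there are at most $4kn^2$ releases. With probability at least $1-\beta/3$, every noise variable has absolute value at most $\nu$.

*Rows.* For $\tau_i\in\mathbb G$,
$$\mathbb E(v_i-\tau_i)_+=\Delta\sum_{m=1}^{2^J-1}q_i(\tau_i+m\Delta)\le R_i(\tau_i)\sum_{m=1}^{2^J-1}\frac1m\le JR_i(\tau_i).$$
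A sum $U$ of independent variables in $[0,1]$ satisfies $\mathbb Ee^U\le e^{2\mathbb EU}$. Hence, for a fixed light $\tau$,
$$\mathbb P\Big(\sum_i(v_i-\tau_i)_+>\frac W{2J}\Big)\le e^{-2\lambda},$$
since $W/(2J)=14LVJ+2\lambda$.

Let $B_j$ be the event that, for some tick $t$, the vector $\tau^t$ is light and $\sum_i(v_{ji}-\tau^t_i)_+>W/(2J)$. If the algorithm is run with row $j$ replaced by an independent copy, its floors are independent of $v_j$. In that run, $B_j$ has probability at most $2ne^{-2\lambda}$. Applying Lemma 3.3 conditionally on both tables, and then Jensen's inequality, gives
$$\sum_j\mathbb P(B_j)\le n\sqrt{2en\,e^{-2\lambda}}\le\beta/3$$
in the actual run.

From now on, assume that the sampling and noise bounds hold and that no $B_j$ occurs.

**Step 2: accuracy of the estimates.** At tick $t$, the latest release for a cell $I\subseteq[p,1)$ has weight $w>(\min I-t)/2\ge(p-t)/2$. The total noise in $f_i(p)$ is thus at most $2J\nu/(n(p-t))$. Discarding rows only lowers the counts, and $p-t\le1$, so
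$$f_i(p)\le\Big(1+\frac\gamma4\Big)q_i(p)+\frac\eta{p-t}.$$
It follows that $\hat q_i\le q_i$ at every tick. This proves $\hat D\preceq D$ for every value of $V$.

If all rows are live at tick $t$, we also have $f_i(p)\ge(1-\gamma/4)q_i(p)-\eta/(p-t)$. Thus $\hat q_i(p)\ge(1-\gamma/2)q_i(p)-2\eta/(p-t)$ for grid points $p>t$. For every bidder active at that tick, this gives
$$\hat R_i(y)\ge\Big(1-\frac\gamma2\Big)R_i(y)-2\eta\qquad\text{for all }y\ge t.\tag{1}$$

Now assume $\mathrm{OPT}(D)\le V$. We may also assume $2k\eta<V$, since otherwise the revenue bound is trivial.

**Step 3: consequences of the freezing rule.** Suppose that $A$ is selected when the frozen set is $F$. Comparing $A$ with its supersets and its subsets gives, respectively,
$$x(K)\le L\,\mathrm{rk}(K\mid F\cup A)\quad\text{for every set }K\text{ of bidders who remain active},\tag{2}$$
$$x(A\setminus K)\ge L\,\mathrm{rk}(A\mid F\cup K)\quad\text{for every }K\subseteq A.\tag{3}$$

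**Step 4: every row stays live.** We show by induction over the ticks that $\tau^t$ is light and that all rows are live at tick $t$.

At the first tick, $R_i(1-\Delta)=0$ and nothing is due. All demands are zero, so nobody is frozen, because there are no loops.

Consider a later tick $t$ and write $\tau=\tau^t$. Each bidder $i$ remained active at the end of tick $\tau_i+\Delta$. Let $p_i$ and $x_i$ be its price and demand at that tick.

Group the bidders with equal floors into sets $A_1,A_2,\dots$, in decreasing order of floor, and put $F_m=A_1\cup\dots\cup A_m$. At the end of the tick preceding the floor of $A_m$, the frozen set was $F_{m-1}$. By (2) and submodularity, every $K\subseteq[k]$ satisfies
$$x(K)\le L\sum_m\mathrm{rk}(K\cap A_m\mid F_{m-1})\le L\sum_m\mathrm{rk}(K\cap A_m\mid K\cap F_{m-1})=L\,\mathrm{rk}(K).$$

Let the variables $Z_i$ be independent, equal to $p_i$ with probability $x_i/L$ and to $0$ otherwise. Since $L\ge1$ and $x_i\le q_i(p_i)$, we have $\mathbb E(Z_i-y)_+\le R_i(y)$ for all $y\ge0$. Lemmas 3.2(1) and 3.1 give
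$$\sum_ip_ix_i\le2L\,\mathbb Eg(Z)\le2L\,\mathrm{OPT}(D).$$
By induction, (1) held at tick $\tau_i+\Delta$. Hence
$$R_i(\tau_i)\le R_i(\tau_i+\Delta)+\Delta\le2p_ix_i+5\eta .$$
Summing gives $\sum_iR_i(\tau_i)\le4LV+5k\eta\le7LV$, so $\tau$ is light.

A bid $v_{ji}$ lies in at most $J$ cells. Up to and including tick $t$, the charges from each such cell are distinct members of $\{\Delta,2\Delta,4\Delta,\dots\}$, all at most $(v_{ji}-\tau_i)_+$. The total charge of row $j$ is therefore at most
$$2J\sum_i(v_{ji}-\tau_i)_+\le W,$$
because $B_j$ does not occur. This completes the induction.

**Step 5: virtual values below the floors are negligible.** Fix the completed run. Let $\tau=\tau^0$, with groups $A_m$ and unions $F_m$ as above. Let $\hat\varphi$ be the virtual values of a fresh profile from $\hat D$.

Suppose that $\tau_i>0$, and let $p_i,x_i$ now be the price and demand at the freezing tick $\tau_i$. The estimate has not changed since that tick. For $0\le y<\tau_i$,
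$$\hat R_i(y)\ge(p_i-y)x_i=\hat R_i(\tau_i)+(\tau_i-y)x_i .$$
Dividing by $\tau_i-y$, letting $y\uparrow\tau_i$ and using Fact 2.1 gives $\mathbb P(\hat\varphi_i\ge\tau_i)\ge x_i$.

Put $X_m=\{i\in A_m:\hat\varphi_i\ge\tau_i\}$. For every group with a positive floor, (3) and Lemma 3.2(2) yield
$$\mathbb E\,\mathrm{rk}(A_m\mid F_{m-1}\cup X_m)\le e^{-L}\,\mathrm{rk}(A_m\mid F_{m-1}).$$

Fix $y>0$. Write $\{i:\tau_i\ge y\}=F_s$ and $Y=\{i:\hat\varphi_i\ge y\}$. Then $X_m\subseteq Y$ for all $m\le s$, so
$$\mathbb E\,\mathrm{rk}(F_s\mid Y)=\sum_{m\le s}\mathbb E\,\mathrm{rk}(A_m\mid F_{m-1}\cup Y)\le e^{-L}\,\mathrm{rk}(F_s).$$
Let $\vee$ denote the coordinatewise maximum. Integrating over $y$ gives
$$\mathbb Eg(\hat\varphi\vee\tau)-\mathbb Eg(\hat\varphi)\le e^{-L}g(\tau)\le\frac\gamma4\,\mathbb Eg(\hat\varphi\vee\tau).\tag{4}$$

**Step 6: conclusion.** For $y\ge0$,
$$\mathbb E(\varphi_i\vee\tau_i-y)_+=R_i(y\vee\tau_i)+(\tau_i-y)_+,$$
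and the same identity holds for $\hat\varphi_i$ and $\hat R_i$. By (1) at tick $\tau_i$ and Lemma 3.1(2),
$$\mathbb Eg(\hat\varphi\vee\tau)\ge\Big(1-\frac\gamma2\Big)\mathbb Eg(\varphi\vee\tau)-2k\eta\ge\Big(1-\frac\gamma2\Big)\mathrm{OPT}(D)-2k\eta .$$
Together with (4), this gives $\mathrm{OPT}(\hat D)\ge(1-\gamma)\mathrm{OPT}(D)-2k\eta$. ∎

## E. Proof of Lemma 3.6

**Reduction to bounded values.** Given a truthful auction $M$ and a level $B'$, replace every bid at least $B'$ by a fresh draw from $D_i$ conditioned on $v_i\ge B'$, and run $M$. Leave the bid unchanged if this event has probability zero.

The resulting allocation is monotone, so it defines a truthful auction. Under $D\wedge B'$, the modified bids have law $D$, and the revenue is at least $\sum_i\mathbb E[\mathrm{pay}_i\mathbf 1_{v_i<B'}]$. By monotone convergence,
$$\mathrm{OPT}(D)\le\liminf_{B'\to\infty}\mathrm{OPT}(D\wedge B').$$
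It therefore suffices to bound $\mathrm{OPT}(D\wedge B')$ for $B'>B$. The profit functions of $D\wedge B'$ are at most $R_i$. Denote those of $D\wedge B$ by $R_i^B$.

Put $s_i=\mathbb P(v_i>u)$ and $m_i=\sup_{p>u}pq_i(p)$, so that $R_i(u)\le m_i$. Since $\prod_i(1-s_i)\ge1/2$, we have $s_i\le1/2$ and $\sum_is_i\le\ln2$. In both cases below, we show that $\sum_im_i\le2u$. The first claim then follows from $g(\varphi)\le ru+\sum_i(\varphi_i-u)_+$.

**Regular distributions.** For $0<b<p$,
$$pq_i(p)\,\mathbb P(v_i\le b)\le b\,\mathbb P(v_i>b).\tag{5}$$
To see this, assume that the left side is positive and take $x\in(\mathbb P(v_i>b),1]$. The concave function in the definition of regularity is at least $pq_i(p)$ at $q_i(p)$, and is nonnegative at $1$. Its value at $x$ is thus at least $(1-x)pq_i(p)$. It is also at most $xb$. Letting $x\downarrow\mathbb P(v_i>b)$ proves (5).

Taking $b=u$ gives $m_i\le2us_i$. Hence $\sum_im_i\le2u$ and $q_i(B)\le u/B$. Taking $b=B$ gives, for $t\le B<p$,
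$$(B-t)q_i(B)\ge\Big(1-\frac tB\Big)\Big(1-\frac uB\Big)pq_i(p)\ge pq_i(p)-m_i\frac{t+u}B .$$
Thus $R_i(t)-R_i^B(t)\le m_i(t+u)/B$. This also holds for $t>B$, since then $R_i(t)\le m_i$.

In Lemma 3.1(1), we have $\mathbb ET_i\le3u$. The loss from truncation is therefore at most $8u^2/B=\alpha u/16$.

**MHR distributions.** Take $b=2u$ in the continuous case. In the discrete case $u\ge1$, and we take $b=\lfloor u\rfloor+1\le2u$. In both cases $q_i(b)\le s_i$. For $p=2uy$ with $y\ge1$, concavity of $\ln q_i$ gives $q_i(p)\le s_i^y\le s_i2^{1-y}$, so
$$pq_i(p)\le4us_i\,y2^{-y}.$$
For $u<p<2u$, we have $pq_i(p)\le2us_i$. Hence $m_i\le2.2us_i$ and $\sum_im_i\le2u$.

For $p>B$, we have $y2^{-y}\le2\cdot2^{-y/2}\le\alpha/64$. Therefore $R_i-R_i^B\le\alpha us_i/16$, and Lemma 3.1(1) concludes. ∎

## F. Proof of Theorem 3.7

**Choosing the scale.** For values in $[1,H]$, take $B=H$.

For the other two families, we estimate a quantile of $Y=\max_iv_i$ from $n_0$ separate rows. We use the exponential mechanism with a rank score (Smith, 2011). As in Lalanne, Garivier and Gribonval (2023), its rank error is combined with concentration of the empirical distribution.

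Choose $y^*$ with $\mathbb P(Y>y^*)\le1/3\le\mathbb P(Y\ge y^*)$. Selling to the first bidder who accepts the price $y^*$ shows that $y^*\le3\Lambda$. Lemma 3.6, applied to every $u>y^*$, gives $y^*\ge1/(3k)$.

Apply the exponential mechanism to the powers of two in $[1/(3k),6\Lambda]$, with the sensitivity-one score
$$u\mapsto\max\Big(\#\{j:Y_j>u\}-\frac{n_0}3,\ \frac{n_0}3-\#\{j:Y_j\ge u/2\}\Big).$$
Take $n_0\ge C\epsilon^{-1}\big(\ln\ln(36k\Lambda)+\ln(2/\beta)\big)$. With probability at least $1-\beta/2$, two things hold. All empirical tail frequencies are within $1/36$ of their means, by the Dvoretzky–Kiefer–Wolfowitz inequality. Also, the selected score is within $n_0/36$ of the smallest.

The least power of two that is at least $y^*$ then has score at most $n_0/36$. Thus the selected $u$ satisfies
$$\mathbb P(Y>u)\le\frac12,\qquad\mathbb P(Y\ge u/2)\ge\frac14 .$$
In particular, $u\le8\,\mathrm{OPT}(D)$. Choose $B$ as in Lemma 3.6. For all three families, we now have
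$$\mathrm{OPT}(D\wedge B)\ge\Big(1-\frac\alpha2\Big)\mathrm{OPT}(D),\qquad B\le C\kappa\ln(2/\alpha)\,\mathrm{OPT}(D).$$

**Running the clock.** Truncate the remaining $n$ rows at $B$ and divide them by $B$. Let $N=\lceil\log_2r\rceil+1$. For each $V\in\{1,2,4,\dots,2^{N-1}\}$, run the pure version of Clock with $\gamma=\alpha/4$, privacy parameter $\epsilon/N$ and failure probability $\beta/(2N)$. Rescale the outputs, and let $\hat q_i$ be the pointwise maximum of the $N$ survival functions.

The procedure is $\epsilon$-DP, since the two stages use disjoint rows. With probability at least $1-\beta/2$, all runs satisfy Theorem 3.4, and then $\hat D\preceq D$. By Lemma 3.1, $\mathrm{OPT}(\hat D)$ is at least the optimal revenue of each run.

One of the guesses satisfies $\mathrm{OPT}(D\wedge B)\le BV\le B+2\,\mathrm{OPT}(D\wedge B)$. Therefore
$$\mathrm{OPT}(\hat D)\ge\Big(1-\frac\alpha4\Big)\mathrm{OPT}(D\wedge B)-\tilde O\Big(\frac{kB}{\alpha n}+\frac{k\,(B+\mathrm{OPT}(D\wedge B))}{n\epsilon}\Big).$$
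For the stated $n$, this is at least $(1-\alpha)\mathrm{OPT}(D)$. Fact 2.2 concludes. ∎

## G. Proof of Lemma 4.1

By Fact 2.1,
$$\mathrm{OPT}(D)-\mathrm{Rev}(M,D)=\mathbb E\Big[g(\varphi)-\sum_i\varphi_iz_i\Big]+\sum_i\mathbb E[\varphi_iz_i-\mathrm{pay}_i].$$
Within a block, $\sum_iz_i\le1$, and the contribution to $g(\varphi)$ is $t+(\max_i\varphi_i-t)_+$. The contribution of the block to the first integrand is thus at least
$$(\max_i\varphi_i-t)_+-\sum_i(\varphi_i-t)z_i\ \ge\ \sum_i\mathbf 1_{E_i}\big[(\varphi_i-t)_+-(\varphi_i-t)z_i\big].$$
Each bracket is nonnegative, and the inequality follows by considering three cases.

- If no virtual value exceeds $t$, the left side is the sum of all the brackets.
- If only $\varphi_i$ exceeds $t$, only $E_i$ can hold, and the left side is at least the $i$-th bracket.
- If two or more exceed $t$, no $E_i$ holds, and the left side is nonnegative.

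The terms $\mathbb E[\varphi_iz_i-\mathrm{pay}_i\mid v_{-i}]$ are nonnegative, so we may restrict them to $E_i$. Conditionally on $v_{-i}\in E_i$, the two contributions of bidder $i$ add up to
$$R_i(t)-\mathbb E[\mathrm{pay}_i-tz_i\mid v_{-i}]\ge\mathbb E[\mathrm{loss}_i(P_i)\mid v_{-i}].\qquad∎$$

## H. Proof of Theorem 4.2

Bidder $1$ has constant value $t$. Every other bidder has one of two laws, $D^+$ or $D^-$. For $0<a\le1/4$, we construct pairs with the following properties.

- **(a)** The two laws coincide on $[0,t]$ and put mass at most $1/k$ above $t$.
- **(b)** For some $p^\circ$, every price $p\le p^\circ$ has loss at least $a/(10k)$ under $D^+$. Every price $p>p^\circ$ has loss at least $a/(10k)$ under $D^-$.
- **(c)** The laws coincide outside a set of mass at most $\mu$, on which their likelihood ratio is $1+O(a)$.

**Discrete pairs.** Above $t$, put mass $\mu(1-\theta)/2$ at $t+w/2$ and mass $\mu(1+\theta)/2$ at $t+w$, with $\theta=\pm a$ for $D^\pm$. Take $p^\circ=t+w/2$. At cost $t$, the best profit is $\mu w/2$ among prices at most $p^\circ$, and $\mu w(1+\theta)/2$ among larger prices. A price on the wrong side therefore loses at least $\mu wa/2$. We use these parameters.

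- For $[0,1]$, take $t=0$, $w=1$ and $\mu=1/k$, with the remaining mass at $0$.
- For $[1,H]$, take $t=1$, $w=H-1$ and $\mu=1/(kH)$, with the remaining mass at $1$.
- For MHR distributions, take $t=\lceil\log_{4/3}k\rceil$, $w=2$ and $\mu=(3/4)^t\in[3/(4k),1/k]$. Set $q(p)=(3/4)^{p-1}$ for $p=1,\dots,t+1$. Both laws are MHR because $(1+\theta)/2\le3/4$.

Properties (a)–(c) hold in each case.

**The regular pair.** Take $t=1$, $h=1/a$ and $b=1/k$. Define
$$q^+(p)=\frac b{p+b}\ \text{ on }[0,2h],\qquad q^-(p)=\begin{cases}q^+(p)&\text{on }[0,h],\\[2pt] q^+(h)\dfrac{h-2}{p-2}&\text{on }[h,2h],\end{cases}$$
and let both vanish beyond $2h$. The successive virtual values are $-b,2h$ for $D^+$ and $-b,2,2h$ for $D^-$. Both laws are therefore regular, and (a) holds.

Take $p^\circ=3h/2$. Under $D^+$, the profit $b\big(1-\frac{1+b}{p+b}\big)$ increases on $[1,2h]$, and gains at least $b/(10h)$ between $p^\circ$ and $2h$. Under $D^-$, the profit on $[h,2h]$ is
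$$\frac{b(h-2)}{h+b}\Big(1+\frac1{p-2}\Big).$$
It decreases, and loses at least $b/(10h)$ between $h$ and $p^\circ$. This proves (b).

The laws differ only on $(h,2h]$, which has mass at most $\mu=a/k$. The likelihood ratios for the densities and for the atom at $2h$ are, respectively,
$$\frac{(h-2)(p+b)^2}{(h+b)(p-2)^2}\qquad\text{and}\qquad\frac{(h-2)(2h+b)}{(h+b)(2h-2)}.$$
Both are $1+O(a)$, which proves (c).

**Reduction to testing.** We have $t\le\mathrm{OPT}\le t+\sum_iR_i(t)$. The permitted revenue loss is thus at most $\alpha\omega$, where $\omega=1$ for $[0,1]$, $\omega=2$ for $[1,H]$ and for regular distributions, and $\omega=t+2$ for MHR distributions. Take $a=600\alpha\omega$, which is at most $1/4$ for small enough $c$.

For an auction $M$ and $i\ge2$, let $s_i(M)=\mathbb P(P_i>p^\circ\mid E_i)$. By (a), this function of $M$ does not depend on the bidders' laws, and $\mathbb P(E_i)\ge1/e$. Put $e_i=1-s_i$ if bidder $i$ has law $D^+$, and $e_i=s_i$ otherwise. Lemma 4.1 and (b) give
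$$\mathrm{OPT}-\mathrm{Rev}\ge\frac a{10ek}\sum_{i\ge2}e_i .$$

When the learner succeeds, the average of the $e_i$ is at most $1/10$. Its expectation is therefore at most $\frac13+\frac23\cdot\frac1{10}=\frac25$. Averaging over all assignments of laws, there are two assignments that differ at a single bidder and whose output distributions are at total variation distance at least $1/5$.

By (c), the squared Hellinger distance between $D^+$ and $D^-$ is $O(\mu a^2)$. Hence $n\ge c/(\mu a^2)$.

Also by (c), the two tables can be coupled to differ in $O(n\mu a)$ bids on average. Changing one bid moves the output distribution by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation. Hence $n\ge c/(\mu a\epsilon)$. Substituting $\mu$ and $a$ proves the first claim.

**The range term.** Give bidder $1$ a constant value $v=4^j\in[1,\Lambda]$, and give the others value $0$. These laws are regular and MHR, and there are $N\ge\log_4\Lambda$ choices of $j$.

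Revenue at least $3v/4$ requires $\mathbb P(v/2<P_1\le v)\ge1/2$. One auction therefore succeeds for at most two values of $j$. By group privacy, the output on one fixed table of this form succeeds for each $j$ with probability at least $\frac23e^{-n\epsilon}$. Thus $\frac23Ne^{-n\epsilon}\le2$. ∎

## I. Proof of Theorem 4.3

Split the bidders into $r$ nonempty blocks of size at most $2k/r$, with at most one winner per block. Put $\mu=r/(4k)$ and $a=384\alpha/r\le1/2$. Draw $\theta_1,\dots,\theta_k$ independently and uniformly from $[-a,a]$. Bidder $i$ has the law $\pi_{\theta_i}$ that gives the values $0$, $1/2$ and $1$ the probabilities
$$1-\mu,\qquad\frac{\mu(1-\theta_i)}2,\qquad\frac{\mu(1+\theta_i)}2 .$$

**Accuracy forces correlation.** Apply Lemma 4.1 with $t=0$, noting that $\mathbb P(E_i)\ge1/2$. For the output auction $M$, let
$$s_i=2\,\mathbb P(P_i>1/2\mid E_i)-1\in[-1,1],$$
where the probability is over a fresh profile and the random price. This is a function of $M$ and $\theta_{-i}$ only.

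Prices at most $1/2$ lose at least $\mu(\theta_i)_+/2$, and larger prices lose at least $\mu(-\theta_i)_+/2$. Thus
$$\mathrm{OPT}-\mathrm{Rev}\ge\frac\mu8\sum_i\big(|\theta_i|-\theta_is_i\big).$$
The sum is always at most $2\sum_i|\theta_i|$. For each $\theta$, it is at most $8\alpha/\mu$ with probability at least $2/3$. Consequently,
$$\mathbb E\sum_i\theta_is_i\ge\frac13\,\mathbb E\sum_i|\theta_i|-\frac{8\alpha}\mu=\frac{ka}{12}.$$

Define
$$\psi_{ji}=(a^2-\theta_i^2)\,\partial_{\theta_i}\ln\pi_{\theta_i}(v_{ji}),\qquad U_j=\sum_is_i\psi_{ji}.$$
Given $\theta$, the $\psi_{ji}$ are independent and centered, with $|\psi_{ji}|\le2a^2\mathbf 1_{v_{ji}\ne0}$. Differentiating the likelihood and integrating by parts in $\theta_i$ gives
$$\sum_j\mathbb EU_j=\sum_i\mathbb E\big[(a^2-\theta_i^2)\,\partial_{\theta_i}\mathbb E[s_i\mid\theta]\big]=2\,\mathbb E\sum_i\theta_is_i\ge\frac{ka}6.\tag{6}$$

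**The statistical term.** By the Cauchy–Schwarz inequality, $\mathbb E[s_i\sum_j\psi_{ji}]\le2a^2\sqrt{n\mu}$ for each $i$. With (6), this gives $n\ge1/(144\mu a^2)\ge ckr/\alpha^2$.

**The privacy term.** Let $M'$ be the output when row $j$ is replaced by an independent copy. Define $U'_j$ like $U_j$, using $M'$ and the original $\psi_{ji}$. Given $\theta$ and $M'$, the variable $U_j'$ is centered, with variance at most $4a^4k\mu=a^4r$.

Both $|U_j|$ and $|U'_j|$ are at most $b_j:=2a^2\#\{i:v_{ji}\ne0\}$, and $\mathbb Eb_j=a^2r/2$. Condition on $\theta$ and on both tables, and apply privacy to the positive and negative parts of $U_j$. Taking expectations gives
$$\mathbb EU_j\le\mathbb EU_j'+(e^\epsilon-1)\,\mathbb E|U'_j|+2\delta\,\mathbb Eb_j\le2\epsilon a^2\sqrt r+\delta a^2r\le3\epsilon a^2\sqrt r .$$
With (6), we conclude that
$$n\ge\frac{k}{18\,a\epsilon\sqrt r}\ge\frac{c\,k\sqrt r}{\alpha\epsilon}.\qquad∎$$
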